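# Individually Rational Learning, Derivative Action, and the Nash Equilibria That Can Be Locally Stabilized

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Call a learning rule individually rational if, starting at equilibrium, it never earns less than the player would have earned by not adapting. We determine which regular Nash equilibria of finite games can be made locally exponentially stable by such rules. The rules are smooth and time-invariant, may have any finite number of internal states, and may be tuned to the game. First, gradient play with several approximate differentiators and matrix gains succeeds whenever any such rules do. Second, in almost every game, this happens exactly when the real unstable modes of standard gradient play can be paired through directions of mutual gain. Third, suppose that $n$ players mix. If $n\le3$, or if some player mixes over at least $n$ actions, then in almost every game the condition is simply that the equilibrium has index $+1$. For all other support sizes, index $+1$ is insufficient on an open set of games. Finally, at bounded response speed, the integrated transient error can be forced to be doubly exponential in the number of players.

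## I. Overview

Hart and Mas-Colell [2] exhibited games in which uncoupled adjustment of strategies cannot lead to Nash equilibrium. Shamma and Arslan [1] showed that derivative action can remove this obstacle. They also noted that a general compensator can stabilize any regular mixed equilibrium, but that it is then unclear why a self-interested player would use it. They asked for which games derivative action, or dynamic compensation more generally, makes convergence possible.

This paper answers that question for local exponential stability in unsmoothed games, under a precise requirement of individual rationality. A player who starts at her equilibrium strategy can always keep playing it. We require that her learning rule never accumulate less payoff than this, however her opponents move nearby. Gradient play, the replicator dynamics, and the derivative action gradient play of [1] all qualify. We call a regular equilibrium *learnable* if some smooth, finite-dimensional, time-invariant rules of this kind stabilize it. As in [1], their parameters may depend on the game.

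There are four results.

1. **Derivative action is complete** (Theorem 3.1). Every learnable equilibrium is stabilized by individually rational gradient play with finitely many approximate differentiators and matrix gains. It is also stabilized by rules with bounded regret.
2. **Learnability has a geometric characterization** (Theorem 4.1). The directions in which all participating players gain by joining a deviation fall into finitely many connected classes. A learnable equilibrium has an even number of real unstable modes in each class. The converse holds in almost every game.
3. **There is an exact threshold for the index** (Theorem 5.1). With $n$ mixing players, index $+1$ characterizes learnability in almost every game if and only if $n\le3$ or some support has at least $n$ actions. In particular, there is an open set of four-player games whose unique equilibrium is not learnable.
4. **Learning can be very costly** (Theorem 6.1). Some learnable equilibria require exponentially many states, and a doubly exponential product of response speed and integrated error.

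The closest earlier work is as follows. Toonsi and Shamma [3], [4] showed that unconstrained decentralized compensators can stabilize every regular completely mixed equilibrium, and that some equilibria require internally unstable ones. They ask which equilibria natural dynamics can learn, and give conditions for several classes of games. Our rationality requirement is a form of passivity, which was linked to learning in [17] and to bounded regret in [6]. Abdelraouf, Gupta, and Shamma [5] ask whether passive compensation suffices outside contractive games. They show that a stable scalar filter fails when there is a positive real eigenvalue. We determine, generically, when such eigenvalues can be removed.

A second line of work concerns the index. Index $+1$ is necessary for stability under myopic adjustment [9]. Hofbauer [8] stated a converse for generic two-player games, and Du [7] proved it for generic symmetric ones, using one gain matrix that acts on the whole state. Here each player has her own rule and must be rational separately. This constraint produces the threshold.

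Several tools are borrowed. Testing signs on the positive real axis is the idea behind parity interlacing [15], and is used in [3]–[5]. Stabilization by separated time scales goes back to [13] and appears for games in [14]. Lemma 5.1 adapts an argument of [7]. Boolean formulas with exponentially long solution paths, which we use in Section VI, appear in [16].

Section II gives the model. Sections III–VI prove the four results in order, and Section VII concludes.

**Notation**

- $\Delta$ is a probability simplex, $\Pi_\Delta$ is the projection onto it, and $\mathbf 1$ is the vector of ones.
- $\operatorname{He}K=(K+K^*)/2$, and $A^+$ is the pseudoinverse of $A$.
- $[x]$ is the line through $x\neq0$, regarded as a point of projective space.
- A real rational matrix is *positive real* if it is analytic with $\operatorname{He}\succeq0$ on $\operatorname{Re}s>0$. A linear system with input $u$ and output $y$ satisfies $\int_0^Tu\cdot y\ge0$ from zero state, for all $u$ and $T$, exactly when its transfer matrix is positive real [12].

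## II. Setup

### A. Static Game

Player $i$ chooses a mixed strategy $q_i$ and receives $q_i\cdot P_i(q_{-i})$, where $P_i$ is multilinear. Fix a Nash equilibrium $q^*$. Let $m_i$ be the size of the support of $q_i^*$, and put $d_i=m_i-1$. Let the $d_i$ orthonormal columns of $N_i$ span the vectors that sum to zero and vanish off this support.

Players with $d_i\ge1$ are *mixing*. Label them $1,\dots,n$ and put $D=\sum d_i$. Define the $D\times D$ block matrix $M$ by
$$M_{ii}=0,\qquad M_{ij}=N_i^T\frac{\partial P_i}{\partial q_j}(q^*_{-i})N_j .$$
If $q_j=q_j^*+N_jx_j$, then $N_i^TP_i=(Mx)_i+O(|x|^2)$. Standard gradient play linearizes to $\dot x=Mx$.

The equilibrium is *regular* if unused actions are strictly inferior and $M$ is nonsingular. Its *index* is the sign of $\det(-M)$. Thus the index is $+1$ exactly when $M$ has an even number of positive real eigenvalues, counted with multiplicity. We assume regularity throughout. Strict equilibria are already stable under gradient play, so we also assume $n\ge2$.

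Let $\mathcal M$ be the space of matrices with zero diagonal blocks of the given sizes. Every element of $\mathcal M$ arises from a game with pairwise payoffs. A property is *generic* if it holds outside a semialgebraic subset of $\mathcal M$ of lower dimension. We use the standard facts on semialgebraic dimension and components, and Sard's theorem, from [18].

A generic property holds at every equilibrium of almost every game. Indeed, almost every game has only regular equilibria [11]. For fixed supports, the pairs (game, $q^*$) that satisfy the indifference equations form a set with the dimension of the space of games. For fixed $q^*$, the matrix $M$ is a linear function of these payoffs. This function is onto $\mathcal M$, because we may add terms $q_i^TN_iM'_{ij}N_j^T(q_j-q_j^*)$. The exceptional pairs therefore have lower dimension.

### B. Individually Rational Rules

A *rule* for player $i$ is a finite-dimensional system
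$$\dot z_i=F_i(z_i,q_{-i}),\qquad q_i=h_i(z_i),\tag{1}$$
with a rest point $(z_i^*,q^*_{-i})$ at which $q_i=q_i^*$. The maps $F_i$ and $h_i$ are $C^1$ near that point. As in [2], $q_i$ is the strategy in play.

Consider motions that start at $z_i^*$, are driven by continuous strategy paths $q_{-i}(\cdot)$, and stay in some fixed neighborhood of the rest point. We require that $q_i(t)\in\Delta$ along them. We also require that, if $(z_i,q_{-i})$ converges, the limit of $q_i$ is a best response to the limit of $q_{-i}$. This excludes the rule that simply plays $q_i^*$ forever. By Picard iteration, interconnected rules started at rest keep all strategies in their simplices.

The rule is *individually rational* if every such motion satisfies
$$\int_0^T\big(q_i(t)-q_i^*\big)\cdot P_i(q_{-i}(t))\,dt\ \ge\ 0\qquad\text{for all }T.\tag{2}$$
A profile of rules *stabilizes* $q^*$ if the Jacobian of their interconnection at $z^*$ is Hurwitz. The equilibrium is *learnable* if some individually rational rules stabilize it.

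### C. Multirate Derivative Action

The main example is
$$\dot q_i=\Pi_\Delta\Big[q_i+\eta P_i+N_i\sum_l\Gamma_{il}\dot r_{il}\Big]-q_i,\qquad \dot r_{il}=\lambda_l\,(N_i^TP_i-r_{il}),\tag{3}$$
with $\eta,\lambda_l>0$ and finitely many matrices $\Gamma_{il}$. It uses only the player's own payoff vector, and its rest points are best responses.

Since unused actions are strictly inferior, $\Pi_\Delta[q_i^*+\eta P_i(q^*_{-i})+y]=q_i^*+N_iN_i^Ty$ for small $y$. Near the rest point, the component of $q_i-q_i^*$ orthogonal to the range of $N_i$ therefore decays at rate one. The map from $N_i^TP_i$ to $x_i=N_i^T(q_i-q_i^*)$ is linear, with transfer matrix
$$K_i(s)=\frac\eta sI+\sum_l\Gamma_{il}\frac{\lambda_l}{s+\lambda_l}.\tag{4}$$
Hence (3) is individually rational whenever $K_i$ is positive real. The derivative action gradient play of [1] has $\eta=1$ and a single gain $\Gamma=\gamma I$ with $\gamma>0$.

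## III. Completeness of Derivative Action

Let $\mathcal K$ be the open convex cone of real matrices $K=\operatorname{diag}(K_1,\dots,K_n)$, with blocks of sizes $d_i$, such that $\operatorname{He}K\succ0$. It is closed under inversion. Put
$$\Omega=\{K\in\mathcal K:\det(I-KM)\ne0\}.$$
Call $K\in\mathcal K$ *small* if $\|K\|\|M\|<1$, and *large* if $\|K^{-1}\|\|M^{-1}\|<1$. The small gains form a connected subset of $\Omega$, and so do the large gains.

**Theorem 3.1:** *For a regular equilibrium, the following are equivalent.*

*(a) It is learnable.*

*(b) Some path in $\Omega$ joins a small gain to a large gain.*

*(c) It is stabilized by individually rational rules of the form (3).*

*(d) It is stabilized by individually rational rules that also have bounded regret against arbitrary opponents, from every initial state with a completely mixed strategy.*

*Proof:* Both (c) and (d) imply (a).

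*(a) implies (b).* Linearize (1) for inputs $q_j=q_j^*+\varepsilon N_jw_j$. Both signs of $\varepsilon$ are allowed and $q_i\in\Delta$, so the first variation of $q_i$ has the form $N_ix_i$. Let $T_i(s)$ be the strictly proper transfer matrix from $w$ to $x_i$. The product of the players' reachable subspaces is invariant under the closed-loop Jacobian, so the interconnection of the $T_i$ is stable.

Write $M_i=M_{i,-i}$, which has full row rank. Since $(q_i-q_i^*)\cdot P_i(q^*_{-i})\le0$, inequality (2) gives
$$\int_0^T(q_i-q_i^*)\cdot\big(P_i(q_{-i})-P_i(q^*_{-i})\big)\ge0 .$$
Divide by $\varepsilon^2$ and let $\varepsilon\to0$. We obtain $\int_0^T x_i\cdot M_iw\ge0$, so $H=M_i^TT_i$ is positive real.

Let $s>0$ and $M_iv=0$. Then $H(s)^Tv=0$ and $v^TH(s)v=0$. As $\operatorname{He}H(s)\succeq0$, this forces $H(s)v=0$, and hence $T_i(s)v=0$. Consequently $T_i=K_iM_i$, where $K_i=T_iM_i^+=(M_i^+)^THM_i^+$ is positive real. Put $K(s)=\operatorname{diag}K_i(s)$.

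Now let player $i$ observe $x_{-i}+M_i^+e_i$, which shifts her payoff signal by $e_i$. The closed-loop transfer matrix $S(s)$ from $e$ to $x$ is stable and satisfies
$$S=K(MS+I).$$
Thus $(I-KM)(I+SM)=I$, and $I-K(s)M$ is invertible for $s>0$.

For small constant $e$, the nonlinear closed loop converges from $z^*$ to a nearby rest point. There each player best responds to what she observes, so she is indifferent on her support. Differentiating in $e$ gives $MS(0)+I=0$. For small $s>0$, therefore,
$$K(s)^{-1}=M\big(S(s)-S(0)\big)S(s)^{-1},\qquad S(0)=-M^{-1}.\tag{5}$$
So $K(s)^{-1}\to0$ as $s\to0$, while $K(s)\to0$ as $s\to\infty$. Restrict $s$ to a long compact interval and add a small positive multiple of $I$. This gives the required path.

*(b) implies (c).* We may take the path to run from a small gain $\delta I$ to a large gain $RI$. Choose $\rho>0$ such that every complex matrix $K$ within $\rho$ of the path has $\operatorname{He}K\succeq\rho I$ and $\det(I-KM)\ne0$. Choose points $\delta I=K^0,\dots,K^k=RI$ on the path with $\|K^l-K^{l-1}\|\le\rho/2$. For $0<\theta<1/k$, put $\lambda_l=\theta^{2l}$ and
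$$\tilde K(s)=\delta I+\sum_{l=1}^k(K^l-K^{l-1})\frac{\lambda_l}{s+\lambda_l}.$$

Let $\operatorname{Re}s\ge0$. There is a $j$ such that $|s|\le\theta\lambda_l$ for $l<j$ and $|s|\ge\lambda_l/\theta$ for $l>j$. The factor $\lambda_l/(s+\lambda_l)$ is within $\theta$ of one for $l<j$ and within $\theta$ of zero for $l>j$. It has modulus at most one for $l=j$. Hence $\|\tilde K(s)-K^{j-1}\|\le\rho$, and $\tilde K$ maps the closed right half plane into the chosen neighborhood of the path.

Define
$$K(s)=\frac\eta sI+\frac{\tilde K(s)}{1+\mu s}.$$
For all small $\eta>0$ and $\mu\ge0$,
$$\det(I-K(s)M)\neq0\qquad(\operatorname{Re}s\ge0,\ s\ne0).\tag{6}$$
To see this, note that $\|K(s)\|\|M\|<1$ for large $|s|$, and $\operatorname{He}K(s)\succ\|M^{-1}\|I$ for small $|s|$. Both statements are uniform in small $\eta$ and $\mu$. On the remaining compact set, $K\to\tilde K$ uniformly as $\eta,\mu\to0$.

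For $s$ on the imaginary axis,
$$|1+\mu s|^2\operatorname{He}\frac{\tilde K(s)}{1+\mu s}=\operatorname{He}\tilde K(s)-\mu\operatorname{He}\big[s(\tilde K(s)-\delta I)\big].$$
The bracket is bounded, so this expression is positive definite for small $\mu$. By the minimum principle, $K$ is positive real. For small $\mu>0$ its poles are simple, so its blocks have the form (4).

Apart from factors $s+1$, the closed-loop characteristic polynomial is
$$s^D\prod_{l=0}^k(s+\lambda_l)^D\det(I-K(s)M),\qquad\lambda_0=1/\mu .$$
At $s=0$ it is a nonzero multiple of $\det M$. By (6), it is Hurwitz.

*(b) implies (d).* Take $\mu=0$ above and let $Z=K^{-1}$. This matrix is proper, stable, and positive real, with $Z(0)=0$ and $Z(\infty)=I/\delta$. Using a minimal realization of $Z_i$, consider
$$\varepsilon\dot q_i=(\operatorname{diag}q_i-q_iq_i^T)(P_i-N_iv_i),\qquad v_i=Z_i(s)\,[N_i^Tq_i].$$
For $y\in\Delta$, differentiating the relative entropy gives
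$$\int_0^T(y-q_i)\cdot P_i=\varepsilon\,\mathrm{KL}(y\|q_i(0))-\varepsilon\,\mathrm{KL}(y\|q_i(T))-\int_0^TN_i^T(q_i-y)\cdot v_i .$$
Since $Z_i(0)=0$, the signal $v_i$ is the zero-state response to $N_i^T(q_i-y)$ plus an exponentially decaying term. The last integral is therefore bounded below, uniformly in $T$ and $y$. This bounds the regret.

From rest with $y=q_i^*$, the initial entropy and the decaying term vanish, which gives (2). At nearby rest points $v_i=0$, so limits of motions from rest are best responses.

Unused actions contribute negative eigenvalues to the closed loop. Any other eigenvalue with $\operatorname{Re}s\ge0$ must solve $\det(\varepsilon sG+Z(s)-M)=0$, where $G$ is a fixed symmetric positive definite matrix. For large $|s|$ there is no solution, because $\operatorname{He}(\varepsilon sG+Z(s))\succ\|M\|I$. On the remaining compact set there is none for small $\varepsilon$, by (6) and $Z(0)=0$. ∎

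## IV. Directions of Mutual Gain

We now express condition (b) in terms of the players' incentives. Write $p=Mx$. If the others deviate along $x$, then player $i$ gains $x_i\cdot p_i$, to second order, by joining them instead of staying at $q_i^*$.

Call $[x]$ a *direction of mutual gain* if, for every $i$, either $x_i\cdot p_i>0$ or $x_i=p_i=0$. Two such directions belong to the same *class* if, for some $\varepsilon>0$, they are joined by a path along which
$$x_i\cdot p_i\ge\varepsilon\,(|x_i|^2+|p_i|^2)\qquad\text{for all }i.\tag{7}$$

The real eigenspace of a positive eigenvalue of $M$ lies in a single class. We assign the eigenvalue to that class, with its algebraic multiplicity. A class is *even* or *odd* according to the number of eigenvalues assigned to it. Index $+1$ says only that the total over all classes is even.

**Theorem 4.1:** *If a regular equilibrium is learnable, then every class is even. For generic $M$, the converse holds.*

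The proof uses the semialgebraic set
$$\mathcal I=\{(K,[x]):K\in\mathcal K,\ KMx=x\}.$$
It also uses the following formula. When $x_i\cdot p_i>0$, the matrix
$$\frac{x_ix_i^T}{x_i\cdot p_i}+I-\frac{p_ip_i^T}{|p_i|^2}\tag{8}$$
is positive definite and maps $p_i$ to $x_i$.

**Lemma 4.1:** *Projection to $[x]$ is a bijection from the components of $\mathcal I$ to the classes.*

*Proof:* By (8), $\mathcal I$ projects onto the directions of mutual gain. Its fibers are convex. A path in $\mathcal I$ satisfies (7) for some $\varepsilon$, by compactness.

Conversely, take a path $x(t)$ satisfying (7). Formula (8) is homogeneous of degree zero. Using $I$ when $x_i=p_i=0$, we can therefore solve $KMx(t)=x(t)$ within one compact convex subset of $\mathcal K$. The solutions $(K,t)$ form a compact set with nonempty convex fibers over an interval. Such a set is connected. ∎

For $K\in\mathcal K$, an eigenvector $x$ of $KM$ with eigenvalue $\mu>0$ gives the point $(K/\mu,[x])\in\mathcal I$. Thus the positive eigenvalues of $KM$ are also assigned to classes.

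**Lemma 4.2:** *Fix a class. The parity of the number of positive eigenvalues of $KM$ in it is the same for all $K\in\mathcal K$. The parity of the number of those exceeding one is constant on each component of $\Omega$.*

*Proof:* Perturb $K$ slightly. A positive eigenvalue splits into nearby eigenvalues with the same total multiplicity, and the nonreal ones come in pairs. The real ones have eigenvectors near the original eigenspace. They stay in its class, because $\mathcal I$ has finitely many components.

No eigenvalue passes through zero, since $KM$ is nonsingular. None passes through one while $K\in\Omega$. Both parities are therefore locally constant. ∎

*Proof of Theorem 4.1:* For small $K$, no eigenvalue of $KM$ exceeds one. For large $K$, every positive eigenvalue does. Necessity follows from Theorem 3.1 and Lemma 4.2.

For the converse, put $f(K)=\det(I-KM)$. The map
$$(K,M)\mapsto X=K^{-1}-M$$
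is a diffeomorphism of $\mathcal K\times\mathcal M$ onto an open set of $D\times D$ matrices. The pairs $(X,[x])$ with $Xx=0$ form a manifold of dimension $D^2-1$. Those for which $X$ has corank $r\ge2$ have dimension $D^2-r^2+r-1\le D^2-3$. The gradient of $\det X$ is nonzero at corank one. Sard's theorem and dimension counting now give, for generic $M$:

- $\mathcal I$ is a manifold of dimension $\dim\mathcal K-1$, or is empty.
- Its points of corank at least two form a closed subset of codimension at least two.
- $\nabla f\ne0$ wherever $I-KM$ has corank one.

Each component $Y$ of $\mathcal I$ stays connected when the points of higher corank are removed. What remains projects to a connected set of regular zeros of $f$. It therefore borders exactly one component $\Omega^+(Y)$ of $\{f>0\}$ and one component $\Omega^-(Y)$ of $\{f<0\}$. Form a graph whose vertices are the components of $\Omega$, with an edge from $\Omega^+(Y)$ to $\Omega^-(Y)$ for each $Y$.

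By the dimension bound, some ray $\{tK:t>0\}$ meets no point of corank at least two. The zeros of $f(tK)$ are the reciprocals of the positive eigenvalues of $KM$, with the same multiplicities. At a zero of odd order the ray traverses the corresponding edge. At a zero of even order it stays at the same vertex.

If every class is even, Lemma 4.2 shows that this walk uses each edge an even number of times. Such a walk ends where it starts. Small and large gains therefore lie in one component of $\Omega$. ∎

The converse needs genericity. Two unrelated $2\times2$ coordination games, each at its mixed equilibrium, together have a single class, and it is even. Yet each of the two factors of $f$ must vanish between small and large gains.

## V. When the Index Decides

By Theorem 4.1, a learnable equilibrium has index $+1$. The next theorem determines all support sizes for which the converse is generically true.

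**Theorem 5.1:** *Fix support sizes $m_1,\dots,m_n\ge2$ for which regular equilibria exist.*

*(a) If $n=2$, every regular equilibrium of index $+1$ is learnable.*

*(b) If $n=3$ or $\max_im_i\ge n$, the same holds for generic $M$.*

*(c) If $n\ge4$ and $\max_im_i<n$, there is a nonempty open set of nonsingular $M$ that have index $+1$ and are not learnable.*

Throughout this section, $d_1\ge\dots\ge d_n$.

### A. Two Players

**Lemma 5.1:** *If $C$ is real and $\det(-C)>0$, there is a real $K_1$ with $\operatorname{He}K_1\succ0$ such that $K_1C$ has no eigenvalue in $[0,\infty)$.*

*Proof:* The number of positive eigenvalues is even. So $C$ has a real Schur form whose diagonal blocks are negative scalars or $2\times2$ matrices $T$ with $\det T>0$. Use gain one on each scalar.

For a block $T$, let $Q$ be a rotation through $\pm\pi/2$, with the sign chosen so that $\operatorname{tr}QT\le0$. Then $QT$ has no eigenvalue in $[0,\infty)$. Use the gain $Q+\varepsilon I$ with small $\varepsilon>0$. ∎

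**Lemma 5.2:** *If $D=2d_1$ and $\det(-M)>0$, there is a $K\in\mathcal K$ such that $KM$ has no eigenvalue in $[0,\infty)$. In particular, the equilibrium is learnable.*

*Proof:* Put $C=M_{1,-1}M_{-1,1}$. Then $\det(-C)=\det(-M)$. Take $K_1$ from Lemma 5.1 and $K=\operatorname{diag}(K_1/\varepsilon,\varepsilon I)$. The matrix $KM$ is similar to
$$\begin{pmatrix}0&K_1M_{1,-1}\\ M_{-1,1}&\varepsilon M_{-1,-1}\end{pmatrix}.$$
At $\varepsilon=0$, its eigenvalues are the square roots of those of $K_1C$. For small $\varepsilon$, none lies in $[0,\infty)$. The ray through $K$ then lies in $\Omega$. ∎

When $n=2$, nonsingularity forces $d_1=d_2$. This proves Theorem 5.1(a).

### B. One Player with a Large Support

The plan is to connect every odd class to directions in which player 1 moves much more than the others. For $j\ne1$, define the open sets
$$G_j=\{v\in\mathbb R^{d_1}:\ w\cdot M_{j1}v>0\ \text{ and }\ v\cdot M_{1j}w>0\ \text{ for some }w\in\mathbb R^{d_j}\},$$
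and let $G=\bigcup_jG_j$. These sets are invariant under multiplication by nonzero scalars.

**Lemma 5.3:** *Let $n\ge3$, let $d_1\ge n-1$, and let $M$ be generic. If $G$ is connected in projective space, then at most one class is odd.*

*Proof:* *Step 1: a distinguished class.* Let $L=\operatorname{diag}(L_2,\dots,L_n)$ have $\operatorname{He}L\succ0$. Call $(v,L)$ *good* if
$$v\cdot M_{1,-1}LM_{-1,1}v>0.$$
By (8), the vectors $v$ that occur in good pairs are exactly those in $G$. For small $\varepsilon>0$, define $x(v,L,\varepsilon)$ as the unique solution of
$$x_1=v,\qquad x_{-1}=\varepsilon L\,(Mx)_{-1}.\tag{9}$$
Then $x_1\cdot p_1=\varepsilon\,v\cdot M_{1,-1}LM_{-1,1}v+O(\varepsilon^2)$.

Near a good pair, and for all small $\varepsilon$, these directions lift continuously to $\mathcal I$, using (8) for player 1. They therefore lie in one class, which is a locally constant function of the good pair. For fixed $v$ the good $L$ form a convex set, and replacing $v$ by $-v$ does not change $[x]$. Since $G$ is projectively connected, all good pairs give the same class $Y_0$. If $G$ is empty, Step 3 will show that there is no odd class.

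*Step 2: genericity.* Since $d_1\le D-d_1$, the matrix $C=M_{1,-1}M_{-1,1}$ is generically nonsingular. Consider also the nonzero solutions of
$$p_1=0,\qquad p_j=\mu x_j\quad(j\ne1),\qquad\mu>0.\tag{10}$$
We claim that, generically, every solution has all blocks $x_i$ nonzero, and the $n-1$ vectors $M_{j1}^Tx_j$ are independent.

For nonsingular $M$, a solution has at least two nonzero blocks. For such an $x$, the map $M\mapsto Mx$ is onto $\mathbb R^D$. So (10) imposes $D$ independent conditions on $M$, while $([x],\mu)$ has $D$ parameters. A zero block reduces the number of parameters.

If all blocks are nonzero, the $M_{j1}$ can be chosen freely subject to (10), because $n\ge3$ leaves another block in row $j$ to adjust. As $d_1\ge n-1$, dependence is then an additional proper algebraic condition. In both cases the exceptional triples $(M,[x],\mu)$ have dimension below $\dim\mathcal M$. This proves the claim.

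*Step 3: every odd class is $Y_0$.* Let $Y$ be odd. Apply Lemma 4.2 with $K=\operatorname{diag}(RI,I)$. For each $R$, it gives a unit vector $x^R$ in $Y$ and a number $\mu_R>0$ such that
$$Rp_1^R=\mu_Rx_1^R,\qquad p^R_{-1}=\mu_Rx^R_{-1}.$$
Pass to a sequence $R\to\infty$ along which $x^R\to x$ and $\mu_R\to\mu\in[0,\infty]$.

Suppose that $\mu=\infty$. Then $x=(v,0)$ and $\mu_Rp_1^R\to Cv$. So $Cv$ is a nonnegative multiple of $v$, and the multiple is positive because $C$ is nonsingular. Thus $(v,I)$ is good. Since $x^R=x(x_1^R,I,1/\mu_R)$, we have $Y=Y_0$.

Suppose instead that $\mu<\infty$. Then $p_1=0$. Nonsingularity gives $\mu>0$, so $x$ solves (10). By Step 2, we can choose $h$, not parallel to $x_1$, with $x_j\cdot M_{j1}h>0$ for all $j\ne1$. Choose $b$ with $x_1\cdot b>0$ and $h\cdot b>0$. For large $R$ and small $\delta>0$, put
$$w=x_{-1}^R+M_{1,-1}^+(\delta b-p_1^R),\qquad\text{so that }M_{1,-1}w=\delta b .$$

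Move along the segment from $x^R$ to $(x_1^R,w)$. Player 1's gain is affine on this segment and positive at both ends. The other gains are positive because the segment is close to $x$.

Next move along $(x_1^R+th,\,w)$ for $t\ge0$. Every gain increases, since $h\cdot b>0$ and $w_j\cdot M_{j1}h>0$. The whole path therefore stays in $Y$.

After division by $t$, this point is $(h+x_1^R/t,\,w/t)$. It has the form (9) with $\varepsilon=1/t$, where $L_j$ is the matrix (8) mapping its $j$th payoff block to $w_j$. As $t\to\infty$, these matrices converge to an $L$ with $L_jM_{j1}h=w_j$. The pair $(h,L)$ is good, since $h\cdot M_{1,-1}w>0$. Again $Y=Y_0$. ∎

**Lemma 5.4:** *If $d_1\ge3$, then $G$ is projectively connected for generic $M$.*

*Proof:* For fixed $w\ne0$, dependence of $M_{j1}^Tw$ and $M_{1j}w$ has codimension $d_1-1\ge2$ in $\mathcal M$. For generic $M$, the $[w]$ for which these vectors are independent therefore form a dense connected set. For each such $w$, the admissible $v$ in the definition of $G_j$ form a nonempty open convex set. Hence $G_j$ is projectively connected.

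For $j\ne k$, fix nonzero $w\in\mathbb R^{d_j}$ and $w'\in\mathbb R^{d_k}$. Generically, any three of
$$M_{j1}^Tw,\quad M_{1j}w,\quad M_{k1}^Tw',\quad M_{1k}w'$$
are independent. Up to scale they then satisfy at most one linear relation, and its coefficients are all nonzero. After replacing $w'$ by $-w'$ if necessary, they satisfy no nontrivial relation with nonnegative coefficients. By separation, some $v$ has positive inner product with all four. Thus $G_j\cap G_k\ne\emptyset$. ∎

*Proof of Theorem 5.1(b):* With index $+1$, the number of odd classes is even. Whenever Lemma 5.3 applies, there are none, and Theorem 4.1 gives learnability. By Lemma 5.4, only the case $n=3$, $d_1\le2$ remains. Lemma 5.2 covers $(d_1,d_2,d_3)=(2,1,1)$.

Suppose first that the submatrix $M'$ of some two players, say 1 and 2, has $\det(-M')>0$. Take $K'$ for $M'$ from Lemma 5.2. The Schur complement $C'=-M_{3,-3}M'^{-1}M_{-3,3}$ has $\det(-C')>0$. Take $K_3$ for $C'$ from Lemma 5.1.

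Follow $\operatorname{diag}(tK',0)$ up to a large value $t=R$, and then follow $\operatorname{diag}(RK',tK_3)$ for $t\ge0$. On the second part,
$$\det(I-KM)=\det(I-RK'M')\det(I-tK_3C'_R),$$
where $C'_R\to C'$ as $R\to\infty$. The determinant therefore never vanishes if $R$ is large. Stopping at a large gain and adding a small multiple of $I$ gives a path in $\Omega$.

If there is no such pair and $d_1=d_2=2$, then generically $\det(M_{12}M_{21})<0$. A nonzero $v$ lies outside $G_2$ exactly when it is an eigenvector of $M_{21}^{-1}M_{12}^T$ with a negative eigenvalue. There is exactly one such line. So $G$ is projectively connected, and Lemma 5.3 applies.

If there is no such pair and $d_1=1$, then generically all products $M_{ij}M_{ji}$ are positive. Choose $K\in\mathcal K$ so that the corresponding products of $KM$ equal one. Its characteristic polynomial is
$$t^3-3t-(c+1/c),\qquad c=(KM)_{12}(KM)_{23}(KM)_{31}.$$
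Index $+1$ gives $c<0$, and generically $c\ne-1$. The constant term then exceeds two, so there is no nonnegative root. The ray through $K$ lies in $\Omega$. ∎

### C. Small Supports

*Proof of Theorem 5.1(c):* Here $n\ge4$ and $d_i\le n-2$ for all $i$. We construct a singular $M_0\in\mathcal M$ near which an isolated odd class appears.

Let $A$ be the symmetric $n\times n$ matrix with zero diagonal and
$$A_{12}=n-2,\qquad A_{ij}=-1\ \ (i\le2<j),\qquad A_{ij}=\frac2{n-3}\ \ (3\le i<j).$$
Then $A\mathbf 1=0$. On $\mathbf 1^\perp$, its eigenvalues are $n$, $-(n-2)$, and $-2/(n-3)$, the last with multiplicity $n-3$.

The bilinear form $A^+$ is nondegenerate on $\mathbf 1^\perp$. It therefore has rank at least $n-3\ge d_i-1$ on the hyperplane $\{a\in\mathbf 1^\perp:a_i=0\}$. Choose matrices $B_i$ and $C_i^T$, each with $d_i-1$ columns in this hyperplane, such that $C_iA^+B_i=I$. Let $B=(B_1\ \cdots\ B_n)$, let $C$ stack the $C_i$, and put
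$$M_0=\begin{pmatrix}A&B\\ C&CA^+B-I\end{pmatrix}.$$
Write vectors as $(a,y)$, and give player $i$ the coordinates $(a_i,y_i)\in\mathbb R\times\mathbb R^{d_i-1}$. Each player's diagonal block is zero, so $M_0\in\mathcal M$.

The vector $u=(\mathbf 1,0)$ satisfies $M_0u=M_0^Tu=0$. On $u^\perp$, the Schur complement of the first block is $-I$. Hence zero is a simple eigenvalue, and
$$\det(-M_0|_{u^\perp})=\det(-A|_{\mathbf 1^\perp})<0.\tag{11}$$

We claim that $[u]$ is isolated in the closed set where $x_i\cdot(M_0x)_i\ge0$ for all $i$. Otherwise that set contains points $u+\varepsilon_kh^k$, with $\varepsilon_k\downarrow0$ and unit vectors $h^k\perp u$ converging to some $h=(a,y)$. Thus
$$u_i\cdot(M_0h^k)_i+\varepsilon_k\,h_i^k\cdot(M_0h^k)_i\ge0\qquad\text{for all }i.$$
The first terms sum to zero. Summing the inequalities therefore gives $h^TM_0h\ge0$ in the limit. Taking the limit in each inequality gives $Aa+By\ge0$. These entries also sum to zero, so $Aa+By=0$.

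It follows that $a+A^+By$ is a multiple of $\mathbf 1$, and that $h^TM_0h=-|y|^2$. So $y=0$, and $h$ is parallel to $u$. This contradiction proves the claim.

Choose $\rho>0$ such that the sphere $\{[u+h]:h\perp u,\ |h|=\rho\}$ misses that closed set. By compactness, for every $M$ near $M_0$ this sphere contains no direction of mutual gain.

Such an $M$ has a simple real eigenvalue $\tau$ near zero, with its eigenvector inside the sphere. Its other eigenvectors are close to $u^\perp$ and lie outside. If $\tau>0$, the class of the first eigenvector is therefore odd, and the equilibrium is not learnable. Yet (11) gives $\det(-M)>0$.

The condition $\tau>0$ is open. It holds if we add a small positive multiple of $\mathbf 1\mathbf 1^T-I$ to the upper left block of $M_0$. ∎

**Corollary 5.1:** *For every $n\ge4$, there is a nonempty open set of $n$-player games whose Nash equilibrium is unique, regular, and not learnable.*

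*Proof:* A regular equilibrium of index $+1$ can be made the unique equilibrium by adding strategies that are inferior replies to it [10]. This does not change $M$. Apply this result to a completely mixed example from Theorem 5.1(c). Uniqueness of a regular equilibrium persists under small changes of payoffs, and $M$ varies continuously. ∎

## VI. The Cost of Individual Rationality

Suppose that all players have two actions, and take $K_i$ and $S$ from the proof that (a) implies (b) in Theorem 3.1. Define
$$\nu=\max_i\lim_{s\to\infty}sK_i(s),\qquad J=\int_0^\infty\|\Xi(t)-\Xi(\infty)\|\,dt,$$
where $\Xi$ is the step response of $S$. Thus $\nu$ is the fastest initial response of a player to a unit payoff change, and $J$ is the integrated transient error of the linearized closed loop. The product $\nu J$ does not depend on the unit of time.

**Theorem 6.1:** *For every $k\ge2$, there is a game with pairwise payoffs and $34k-12$ two-action players that has a learnable, regular, completely mixed equilibrium with $\|M\|=O(k)$ and the following property. Any individually rational rules that stabilize it have at least $3\cdot2^k$ states in total, and satisfy*
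$$\nu J\ \ge\ \frac{1}{8\|M\|^2}\exp\Big(\frac{2^k}{3k}\Big).$$

*Proof:* *Step 1: a formula.* For each level $j=1,\dots,k$, take bits $y_{j1},\dots,y_{j6}$ and the five clauses $\neg y_{j,l+1}\vee y_{jl}$. The *position* of a level is its number of ones. For $j\ge2$, add the clauses
$$\neg y_{j1}\vee y_{j2}\vee y_{j-1,6},\qquad \neg y_{j3}\vee\neg y_{j-1,1}\vee y_{j4},\qquad \neg y_{j5}\vee y_{j6}\vee y_{j-1,6}.$$
They say that positions $1,3,5$ of level $j$ require positions $6,0,6$ of level $j-1$.

By induction, a level can be moved between $0$ and $6$ by single flips through satisfying assignments, while the next level waits at an even position. So the all-zero assignment can be joined to the all-one assignment. Each passage of level $j$ between $0$ and $6$ contains two such passages of level $j-1$. Every joining sequence therefore has at least $6\cdot2^{k-1}$ flips.

Now let the bits range over $[0,1]$. Give the literal $\neg y$ the *falsity* $y$, and the literal $y$ the falsity $1-y$. For a clause with falsities $f_1,\dots,f_r$, in the order written, introduce selectors $z_2,\dots,z_r\in[0,1]$ and put
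$$g_1=f_1,\qquad g_l=g_{l-1}+z_l(f_l-g_{l-1}).\tag{12}$$
Let $X$ be the diagonal matrix of all $17k-6$ bits and selectors, and let $\Phi(X)$ be the sum of $g_r$ over the clauses. Each $g_r$ is a convex combination of falsities. Each clause starts with a negative literal and ends with a positive one, so $\Phi(0)=\Phi(I)=0$.

*Step 2: the game.* Regard each entry of $X$ as a multiplier in a linear circuit with a scalar source $u$. A bit multiplier has input $u$. The selector $z_l$ has input $(f_l-g_{l-1})u$, which by (12) is a fixed linear combination of $u$ and earlier outputs.

If $o$ is the vector of outputs, then $o=X(W_0o+bu)$ with $W_0$ strictly lower triangular. Since first literals are negative, $3\Phi(X)u=c^To$ for a fixed vector $c$. The entries of $W=W_0+bc^T$ are bounded independently of $k$. The matrix determinant lemma gives
$$\det(I-XW)=1-3\Phi(X).$$

Assign two players to each multiplier, and take
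$$M=\begin{pmatrix}0&W-I\\ I&0\end{pmatrix}.$$
This matrix is nonsingular, because $\det(I-W)=1$. For $K=\operatorname{diag}(K',K'')$, put $L=K'K''$ and $X=L(I+L)^{-1}$. Then
$$\det(I-KM)=\det(I+L)\,\big(1-3\Phi(X)\big).\tag{13}$$

There is a path from $X=0$ to $X=I$ on which $\Phi=0$. Follow a joining sequence from Step 1. Before each flip, set each clause's selectors to a literal that is true both before and after the flip. At the end, set all selectors to one.

These selector changes can be made with $g_r=0$. If there is a third literal and it is true, first raise $z_3$ to one, then move $z_2$, then set $z_3$. Otherwise move $z_2$ directly. Push the resulting path slightly into the open cube and take $K'=K''=L^{1/2}$. By (13) and Theorem 3.1, the equilibrium is learnable.

*Step 3: the lower bounds.* Take any stabilizing individually rational rules. Each $K_i$ is nonconstant and maps the open right half plane into itself. The Schwarz–Pick lemma gives
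$$\Big|\frac{d\log K_i(s)}{d\log s}\Big|\le1\qquad(s>0).\tag{14}$$
In particular, $sK_i(s)$ is nondecreasing, so $K_i(s)\le\nu/s$. At $s_1=2\nu$, every entry of $X(s_1)$ is therefore at most $1/5$.

The Laplace transform of $\Xi-\Xi(\infty)$ gives $\|S(s)-S(0)\|\le sJ$. At $s_0=1/(4\|M\|^2J)$, we get $\|S(s_0)^{-1}\|\le2\|M\|$, and then $\|K(s_0)^{-1}\|\le1/2$ by (5). So $s_0<s_1$, and every entry of $X(s_0)$ is at least $4/5$.

The determinant (13) is positive for all $s>0$. Hence every clause always has a literal of falsity below $1/3$. Rounding the bits $y(s)$ at any threshold $\theta\in(1/3,2/3)$ gives a satisfying assignment, however ties are resolved. By Step 1, the bits cross $\theta$ at least $3\cdot2^k$ times in total on $[s_0,s_1]$.

Each bit is a nonconstant rational function of $s$, of degree at most the number of states of its two players. This proves the bound on states.

Integrating over $\theta$ shows that the total variations of the $6k$ bits sum to at least $2^k$. By (14), each bit satisfies $|dy/d\log s|\le2y(1-y)\le1/2$. Therefore $3k\log(s_1/s_0)\ge2^k$. Since $s_1/s_0=8\|M\|^2\nu J$, the result follows. ∎

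## VII. Concluding Remarks

For local exponential stability, no smooth individually rational compensator achieves more than derivative action at several rates. The remaining obstruction lies in the real unstable modes. Generically, they can be removed in pairs exactly when directions of mutual gain connect them. With at most three mixing players, or with one support as large as the number of mixing players, the index is generically the only obstruction.

These results concern local stability with parameters tuned to the game. They do not show how players could find suitable parameters from their own observations, and they do not address global convergence or nonsmooth and time-varying rules. A corresponding characterization for smoothed fictitious play also remains to be found.
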